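# TRVI: Minimax Rates for Online Distributionally Robust Reinforcement Learning in Stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributionally robust policy must act well in states that a perturbed environment visits often, even if the training environment almost never does. We determine what this costs an agent that learns from trajectories of one stationary environment, with no coverage, fail-state or minimum-probability assumption. For $\chi^2$ sets of radius $\sigma$, with $S$ states and discount factor $\gamma$, the minimax number of episodes for normalized accuracy $\varepsilon$ is

$$\min\Big\{\varepsilon^{-\alpha},\ \big(1+\beta(\varepsilon^{-1/S}-1)\big)^{2S}\Big\},\qquad \alpha=2\vee\frac{\log(1+\sigma)}{\log(1/\gamma)},\quad \beta=1\vee\frac{\gamma(\sqrt{1+\sigma}-1)}{1-\gamma},$$

up to factors polynomial in the model parameters and $\log(1/\varepsilon)$. Online learning therefore separates from learning with a generative model at the critical radius $\gamma^{-2}-1$. For KL sets we also find the exact exponent, and it coincides with that of a generative-model lower bound. One bonus-free algorithm attains both rates. We then show that, for $\chi^2$ sets, the rank of the transition matrix can replace the number of states in the exponent. Finally, with a finite horizon $H$ and fixed $S$ and $\sigma$, the $\chi^2$ complexity grows as $H^{2S-O(1)}$. This disproves a recently claimed assumption-free bound, already with four states.

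## 1 Introduction

Reinforcement learning (RL) agents are often trained in a simulator and then deployed under somewhat different dynamics. Distributionally robust RL (DRRL) [5, 6] prepares for this by maximizing the worst-case return over a divergence ball around the training model.

The statistical cost of DRRL is well understood when a generative model supplies samples from any state-action pair [7, 8]. An online agent has to reach a state before it can learn about it. The adversary can make rare states likely, so the agent may lack data exactly where its policy is tested. This is called the *information deficit* [2].

Most online guarantees assume the deficit away, through fail-states or vanishing minimal values [3, 4], or through a bounded ratio of worst-case to nominal visitation [2]. Ghosh, Atia and Wang [1] asked for near-optimal learning without such conditions. They suggested that $\chi^2$ and KL balls limit the influence of rare states, and stated a polynomial bound for $\chi^2$ balls. Their experiments enlarge the horizon in two environments, the Gambler's problem and Frozen Lake, whose dynamics do not change over time.

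Stationarity matters here. An adversary that gains a constant factor at each step could gain an exponential factor over the horizon. In a stationary environment, however, a long trajectory must revisit states, and it is not clear how much the adversary gains from a second visit. We therefore ask:

> ***Without any coverage assumption, how large can the information deficit of a stationary environment be, and which property of the environment controls it?***

### 1.1 Contributions

- **The minimax rate for $\chi^2$ sets.** We give a closed formula $N(\varepsilon)$ for the sample complexity, up to polynomial factors, for every radius and number of states (Theorems 1 and 2). It is $\varepsilon^{-2}$ if $\gamma^2(1+\sigma)\le1$. Above this radius it is $\varepsilon^{-\alpha}$, with $\alpha>2$, down to accuracy $\gamma^S$, and then approaches $\beta^{2S}\varepsilon^{-2}$. The main tool is a potential function that charges the adversary once per state, however often the state is visited.

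- **The minimax rate for KL sets.** The same algorithm is optimal up to polynomial factors for KL sets. The rate is $\exp\big(\frac{\gamma\sigma}{1-\gamma}(\frac1\varepsilon-1)\big)$, and a generative model cannot improve this exponent.

- **Rank controls the deficit.** Suppose that the nominal kernel has rank $d$, with unknown features and arbitrarily many states. For large $\sigma/(1-\gamma)$, the high-accuracy cost of $\chi^2$ robustness is $(\sigma/(1-\gamma))^{\Theta(d)}$ (Theorem 4). The proof shows that a larger deficit would force $d+1$ linearly independent rows.

- **Finite horizons.** In the protocol of [1] with a stationary kernel, the degree of the sample complexity in $H$ lies between $2S-4$ and $2S$ (Theorem 3). Thus the $\chi^2$ guarantee of [1] is false, although polynomial growth in $H$ does hold for each fixed $S$.

We do not optimize the polynomial prefactors.

## 2 Related Work

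**Distributionally Robust Reinforcement Learning (DRRL).** Robust dynamic programming is due to Iyengar [5] and to Nilim and El Ghaoui [6]. With a generative model, $\chi^2$ sets have polynomial sample complexity at every radius [7]. For KL sets, the sharpest generative bounds we know depend on the smallest positive transition probability [8].

**Online DRRL.** Lu et al. [3] showed that total variation sets are not learnable online in general. He et al. [2] obtained $\sqrt K$ regret over $K$ episodes under a bounded visitation ratio, and gave exponentially hard examples when the ratio is unbounded. Latham and Moharrami [9] treat stationary average-reward models under a lower bound on transition probabilities. Function approximation is studied in [4, 10]. For iterated risk measures, regret bounds exponential in the horizon appear in [11, 12]. Our hard instances are chains in the style of [11], with self-loops tuned to meet the upper bound.

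**Perturbation of Markov Chains.** Entrywise relative perturbations of a chain have an effect controlled by the number of states [13, 14]. Those results need bounded likelihood ratios, which a $\chi^2$ ball does not provide. They also do not give a dependence on rank.

**Connections to Non-Robust Online RL.** Our algorithm borrows the fictitious rewarding state of R-max [19]. The low-rank model is that of [15]. We learn it by combining optimistic maximum likelihood [18], the elimination argument of [17] and barycentric spanners [20]. Bounds of the form $H^{O(d)}$ also arise in agnostic low-rank RL [16], where the cause is a lack of realizability.

## 3 Preliminaries and Problem Formulation

### 3.1 Distributionally Robust Markov Decision Processes (RMDPs)

An RMDP has a set $\mathcal S$ of $S$ states, $A$ actions, a known reward $r(s,a)\in[0,1]$, an initial state $s_1$ and an unknown nominal kernel $P^\star$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

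For a distribution $p$, let $\mathcal U(p)=\{q\ll p: D(q\|p)\le\sigma\}$. The divergence $D$ is either $\chi^2(q\|p)=\sum q^2/p-1$ or $\mathrm{KL}(q\|p)=\sum q\log(q/p)$. The adversary chooses a member of $\mathcal U(P^\star(\cdot|s,a))$ separately for each $(s,a)$. We write $qV=\sum_s q(s)V(s)$ and $\rho_p(V)=\min_{q\in\mathcal U(p)}qV$.

### 3.2 Policy and Robust Value Function

Values are normalized to $[0,1]$. The robust value of a deterministic stationary policy $\pi$ under a nominal kernel $P$ solves

$$V_P^\pi(s)=(1-\gamma)\,r(s,\pi(s))+\gamma\,\rho_{P(\cdot|s,\pi(s))}(V_P^\pi).$$

For a randomized policy, the right side is averaged over actions. Maximizing it over actions gives the optimal value $V_P^\star$. These Bellman operators are monotone contractions, and a deterministic stationary optimal policy exists [5, 6].

### 3.3 Online Distributionally Robust RL

In episode $k$, the agent chooses a stationary policy $\pi^k$ and runs it in $P^\star$ from $s_1$. Define

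$$\Delta_k=V^\star_{P^\star}(s_1)-V^{\pi^k}_{P^\star}(s_1),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\Delta_k .$$

The agent decides when to restart. Our upper bounds use episodes of polynomial length, while our lower bounds allow any length.

The sample complexity $K^\star(\varepsilon)$ is the least $K$ such that some agent, acting arbitrarily for $K$ episodes, outputs a deterministic stationary policy with gap below $\varepsilon$, with probability at least $3/4$ on every instance.

Throughout, $C$ denotes an absolute constant. The notation $\tilde O(x)$ hides a constant and a fixed power of $\log x$.

### 3.4 The Rate Functions

**Definition 1.** Let $c=\sqrt{1+\sigma}$ and

$$\alpha=\max\Big\{2,\frac{\log(1+\sigma)}{\log(1/\gamma)}\Big\},\qquad \beta=\max\Big\{1,\frac{\gamma(c-1)}{1-\gamma}\Big\},\qquad \omega=\frac{\gamma\sigma}{1-\gamma}.$$

For $\varepsilon\in(0,1]$ and real $m>0$, set

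$$N_m(\varepsilon)=\big(1+\beta(\varepsilon^{-1/m}-1)\big)^{2m},\qquad N(\varepsilon)=\min\{\varepsilon^{-\alpha},N_S(\varepsilon)\},\qquad N_{\rm KL}(\varepsilon)=e^{\omega(1/\varepsilon-1)}.$$

The inverse of $N$ is

$$\Psi(x)=\min\Big\{x^{-1/\alpha},\ \big(1+(x^{1/(2S)}-1)/\beta\big)^{-S}\Big\}\qquad(x\ge1),$$

and we put $\Psi(x)=1$ for $x<1$. Reciprocals of the rate functions are taken to be $0$ at $\varepsilon=0$.

## 4 Trimmed Robust Value Iteration (TRVI)

> **Algorithm 1: TRVI**
>
> **Input:** $K\ge2$ and $\delta\in(0,1)$. Set $T=\lceil(S+1)H\log K\rceil$ and $L=\log(4S^2AKT/\delta)$.
>
> **For** $k=1,\dots,K$:
> 1. Compute the trimmed kernel $\underline P^k$ in (1).
> 2. Complete it to $\widetilde P^k$, and compute a deterministic optimal robust policy $\pi^k$ for $\widetilde P^k$.
> 3. Run $\pi^k$ for $T$ steps and record the transitions.
>
> **Output:** a uniformly random member of $\{\pi^k\}_{k=1}^K$.

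### 4.1 Algorithm Design

**Stage 1: Nominal Transition Estimation.** Let $n^k(s,a)$ count the visits to $(s,a)$ before episode $k$, and let $\widehat P^k$ be the empirical kernel. Each entry is replaced by a lower confidence bound:

$$\underline P^k(s'|s,a)=\Big(\sqrt{\widehat P^k(s'|s,a)}-\sqrt{L/n^k(s,a)}\Big)_+^2 .\tag{1}$$

The bound is $0$ if $n^k(s,a)=0$.

**Stage 2: Optimistic Robust Estimation.** Add an absorbing state $\top$ with reward $1$, and send the missing mass of every row to it. This defines $\widetilde P^k$, an ordinary RMDP on $S+1$ states that robust value iteration solves. The construction is the same for both divergences. We analyze exact planning; a planning error simply adds to each $\Delta_k$.

**Stage 3: Policy Execution and Data Collection.** The agent follows $\pi^k$ and updates the counts.

### 4.2 Theoretical Guarantees

#### 4.2.1 Regret Bound

**Theorem 1 (Regret Bound of TRVI).** Let $\Gamma=C(1+\sigma)^2S^3AH^5L^3$. With probability at least $1-\delta$, the following hold.

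- For $\chi^2$ sets,
$$\sum_{k=1}^K\frac1{N(\Delta_k)}\le\Gamma,\qquad\text{and hence}\qquad \mathrm{Regret}(K)\le 2K\,\Psi(K/\Gamma).$$
- For KL sets,
$$\sum_{k=1}^K\frac{\Delta_k^5}{N_{\rm KL}(\Delta_k)}\le\Gamma .$$
Hence $\mathrm{Regret}(K)\le(1+o(1))\,\omega K/\log K$ as $K\to\infty$, when $\sigma>0$ and the other parameters are fixed.

In particular, the $\chi^2$ regret is at most $2\min\{\Gamma^{1/\alpha}K^{1-1/\alpha},\ \beta^S\sqrt{\Gamma K}\}$.

#### 4.2.2 Sample Complexity

**Corollary 1 (Sample Complexity of TRVI).**

$$K^\star(\varepsilon)=\begin{cases}\tilde O\big((1+\sigma)^2S^3AH^5\,N(\varepsilon)\big), & \chi^2,\\[2pt] \tilde O\big((1+\sigma)^2S^3AH^5\,\varepsilon^{-5}N_{\rm KL}(\varepsilon)\big), & \text{KL}.\end{cases}$$

The hidden logarithms are polynomial, since $\log N(\varepsilon)\le2S\log\beta+2\log(1/\varepsilon)$ and $\log N_{\rm KL}(\varepsilon)\le\omega/\varepsilon$. It matters that both rates are evaluated at $\varepsilon$ itself. Replacing $\varepsilon$ by $\varepsilon/2$ can increase them exponentially.

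## 5 Lower Bound for Online RMDP

**Theorem 2 (Minimax Lower Bound).** Let $S\ge3$, $A\ge2$ and $\varepsilon\le1/16$. Then

$$K^\star(\varepsilon)\ge\begin{cases}\dfrac{A\,N(\varepsilon)}{300\,\beta^4}, & \chi^2,\\[8pt] \dfrac{A\,N_{\rm KL}(\varepsilon)}4, & \text{KL}.\end{cases}$$

If $K$ is below the relevant threshold, every agent has expected regret at least $K\varepsilon/4$ on some instance, even with randomized policies. For $\chi^2$ sets this gives, for every $K$, expected regret at least $\frac K{64}\Psi(301\beta^4K/A)$. The KL bound also holds when episodes are replaced by generative-model queries.

Since $\beta\le cH$, the upper and lower bounds match up to polynomial factors. For $\chi^2$ sets there are three regimes.

| Radius | Accuracy | $N(\varepsilon)$ |
|---|---|---|
| $\sigma\le\gamma^{-2}-1$ | all $\varepsilon$ | $\varepsilon^{-2}$ |
| $\sigma>\gamma^{-2}-1$ | $\varepsilon\ge\gamma^S$ | $\varepsilon^{-\log(1+\sigma)/\log(1/\gamma)}$ |
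| $\sigma>\gamma^{-2}-1$ | $\varepsilon\le\gamma^S$ | $N_S(\varepsilon)$, asymptotic to $\beta^{2S}\varepsilon^{-2}$ as $\varepsilon\to0$ |

Small radii can already exceed the critical one. For $\gamma=0.99$ and the radius $\sigma=0.05$ used in the experiments of [1], we have $\alpha\approx4.85$ and $\beta\approx2.44$.

**Proof Sketch.** The hard instance is a chain in which each state repeats, advances, or falls into a safe absorbing state. The only decision that matters is at the end. The adversary spends its budget on removing the safe exit and speeding up the advance. We tune each state so that passing it shrinks the adversary's discounted weight by a factor $y$, while the agent passes it with probability only $(1+\beta(y-1))^{-2}$. A chain of $m$ such states with $y=\varepsilon^{-1/m}$ gives $N_m(\varepsilon)$. The full proof is in Appendix B.

## 6 Finite Horizons and Low-Rank Models

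This section concerns $\chi^2$ sets.

### 6.1 Finite-Horizon RMDPs

Here we use the protocol of [1]. Episodes have an integer length $H$, and returns are undiscounted and divided by $H$. The rewards, the adversary and the deterministic output policy may depend on time. The nominal kernel does not. Write $K_H^\star(\varepsilon)$ for the sample complexity.

**Theorem 3 (Finite Horizon).** For $S\ge3$, $A\ge2$, $H\ge2S$ and $\varepsilon\le e^{-S}$,

$$\frac{A}{64\,\varepsilon^2}\Big(\frac{(c-1)H}{3eS}\Big)^{2S-4}\ \le\ K_H^\star(\varepsilon)\ \le\ \tilde O\Big(\frac{c^2S^4A}{\varepsilon^2}\Big(\frac{4cH}{S}\Big)^{2S}\Big).$$

The upper bound holds for every $\varepsilon\in(0,1]$.

### 6.2 Low-Rank RMDPs

We return to discounting, on a finite but arbitrarily large state space. Suppose that $P^\star$, viewed as an $SA\times S$ matrix, has rank at most $d$. The agent knows $d$ and a finite class $\mathcal P$ of kernels containing $P^\star$, but no features. The adversary still ranges over the full $\chi^2$ balls, so its kernel need not have low rank. Put

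$$M=2^{13}(1+\sigma)^2(2+\sigma H)^4,\qquad N^{(d)}(\varepsilon)=\min\big\{(2/\varepsilon)^\alpha,\ M^{d+2}\varepsilon^{-2}\big\}.$$

**Theorem 4 (Low Rank).** With probability at least $1-\delta$, the algorithm of Appendix A.6 returns a policy with gap below $\varepsilon$ after

$$\tilde O\Big((1+\sigma)^2H^4d^{3/2}A\,N^{(d)}(\varepsilon)\log(2|\mathcal P|/\delta)\Big)$$

episodes. Conversely, let $d\ge4$, $A\ge2$ and $\varepsilon\le2^{-d}$. There is a class of $A$ kernels of rank at most $d$ on which success with probability $3/4$ requires at least $A(\beta/2)^{2d}/(300\beta^4\varepsilon^2)$ episodes.

We have $M\le(2+\sigma H)^{19}$, and $\beta\ge\sqrt{\sigma H}/5$ when $\sigma H\ge1$. So, once $\sigma H$ exceeds an absolute constant, the high-accuracy complexity is $(\sigma H)^{\Theta(d)}\varepsilon^{-2}$ up to polynomial factors. At or below the critical radius it is polynomial in $d$. The algorithm searches over $\mathcal P$, and we make no claim about its running time.

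## 7 Comparisons with Prior Works

**Table 1.** Episodes needed for accuracy $\varepsilon$, with polynomial factors in the model parameters omitted.

| Setting | Extra assumption | Upper bound | Lower bound |
|---|---|---|---|
| Finite horizon, TV [3] | vanishing minimal value | $\varepsilon^{-2}$ | — |
| Finite horizon, $\chi^2$ [2] | visitation ratio $C_{vr}$ | $C_{vr}\varepsilon^{-2}$ | regret $\sqrt{C_{vr}K}$ |
| Discounted, $\chi^2$ (ours) | none | $N(\varepsilon)$ | $N(\varepsilon)$ |
| Discounted, KL (ours) | none | $\varepsilon^{-5}N_{\rm KL}(\varepsilon)$ | $N_{\rm KL}(\varepsilon)$ |
| Discounted, $\chi^2$, rank $d$ (ours) | $P^\star\in\mathcal P$ | $M^d\varepsilon^{-2}$ | $(\beta/2)^{2d}\varepsilon^{-2}$ |

The bounds of [2] depend on a visitation ratio, which a $\chi^2$ or KL ball leaves unbounded even with three states. Ours depend only on quantities that the agent knows.

Theorem 1 and Corollary 1 of [1] state that, in our normalization, $\tilde O((1+\sigma)H^2SA/\varepsilon^2)$ episodes suffice for $\chi^2$ sets. For $S=4$, $A=2$ and fixed $\sigma>0$, Theorem 3 requires $\Omega(H^4/\varepsilon^2)$ episodes at every small $\varepsilon$. So that statement cannot hold, even with polynomial lower-order terms added.

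The gap in their proof is in the bound on the term called $B$, which discards the lower value estimate $\underline V$. The increments $\xi_h^k$ then have conditional mean $P^\star\underline V\ge0$, and the Azuma–Hoeffding inequality does not bound their sum from above. Our results do not contradict the KL upper bound of [1], which assumes a minimum transition probability.

## 8 Conclusion

We determined the minimax cost of online DRRL in stationary environments for $\chi^2$ and KL sets, up to polynomial factors. For $\chi^2$ sets, the information deficit begins at an explicit radius, and its exponent is controlled by the rank of the dynamics. For KL sets, estimating rare transitions is already as hard in the worst case as exploring. Three questions remain open: the optimal polynomial prefactors, the exact degree in $H$ at rank $d$ (between $2d-4$ and $4d+12$), and a computationally efficient low-rank algorithm.

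## Appendix A. Proofs of the Upper Bounds

We use the one-sided Hellinger distance, defined by $\mathsf h(p,p')^2=\sum_s\big(\sqrt{p(s)}-\sqrt{p'(s)}\big)_+^2\le1$. Binary relative entropy is denoted by $\mathrm{kl}$, and $\|X\|=(\mathbb EX^2)^{1/2}$ for a random variable $X$.

### A.1 The Typical Event

Let $w_k(s,a)=\min\{1,4SL/n^k(s,a)\}$. Let $\mathcal W_k$ be the expectation of $X_k=\sum_{t=1}^Tw_k(s_t^k,a_t^k)$ given the earlier episodes.

**Lemma 1.** For any $T$ and any adaptive choice of policies, with probability at least $1-\delta$:

1. For all $k,s,a$, we have $\underline P^k(\cdot|s,a)\le P^\star(\cdot|s,a)$ and $\mathsf h\big(P^\star(\cdot|s,a),\widetilde P^k(\cdot|s,a)\big)^2\le w_k(s,a)$.
2. $\sum_k\mathcal W_k\le16\,SAL(T+SL)$.

*Proof.* Draw in advance an i.i.d. sequence of successors for each $(s,a)$. An empirical frequency $\hat p$ from $n$ samples satisfies $n\,\mathrm{kl}(\hat p,p)\le L$ except with probability $2e^{-L}$. Also $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. A union bound over $(s,a,s')$ and $n\le KT$ gives $0\le\sqrt{P^\star}-\sqrt{\underline P^k}\le2\sqrt{L/n^k}$ entrywise, except with probability $\delta/2$. This proves part 1.

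Fix $(s,a)$. Episodes that begin with $n^k(s,a)<T$ contain at most $2T$ visits to it in total. In a later episode, the $i$-th visit overall has $i\le2n^k(s,a)$, so it contributes at most $8SL/i$. Hence $\sum_kX_k\le SA(2T+8SL^2)$.

Since $X_k\in[0,T]$, the conditional mean of $e^{-X_k/T}$ is at most $e^{-\mathcal W_k/(2T)}$. By Markov's inequality, $\sum_k\mathcal W_k\le2\sum_kX_k+2T\log(2/\delta)$ except with probability $\delta/2$. This proves part 2. ∎

### A.2 Proof of Theorem 1 and Corollary 1

We work on the event of Lemma 1 and use the lemmas of Sections A.3 and A.4. Since $T\le3SHL$, we have $\sum_k\mathcal W_k\le64S^2AHL^2$.

**Step 1: Optimism.** Lemma 6 and the monotonicity of the Bellman operator give $V^{\pi^k}_{\widetilde P^k}\ge V^\star_{P^\star}$. Thus $G_k=V^{\pi^k}_{\widetilde P^k}-V^{\pi^k}_{P^\star}$ takes values in $[0,1]$ on $\mathcal S$, and $\Delta_k\le G_k(s_1)$.

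**Step 2: The $\chi^2$ bound.** By Lemma 8, $G_k$ satisfies condition (2) below with $b(s)^2\le5c^2w_k(s,\pi^k(s))$. Lemmas 2 and 3 and the choice of $T$ give

$$\frac1{N(\Delta_k)}\le\frac1{N(G_k(s_1))}\le Cc^2H^2\big(c^2T\mathcal W_k+K^{-2}\big).$$

Summing over $k$ yields $\sum_k1/N(\Delta_k)\le\Gamma$.

It follows that the $j$-th largest gap is at most $\Psi(j/\Gamma)$. By Lemma 10, $\sqrt x\,\Psi(x)$ is nondecreasing. Therefore

$$\mathrm{Regret}(K)\le\Psi(K/\Gamma)\sum_{j=1}^K\sqrt{K/j}\le2K\Psi(K/\Gamma).$$

**Step 3: The KL bound.** The function $x^5/N_{\rm KL}(x)$ is increasing, so Lemma 5 gives

$$\Delta_k^5/N_{\rm KL}(\Delta_k)\le C(1+\omega)^2H^2(\mathcal W_k+1/K).$$

Sum over $k$ and use $1+\omega\le(1+\sigma)H$. In particular, at most $\Gamma\varepsilon^{-5}N_{\rm KL}(\varepsilon)$ episodes have gap at least $\varepsilon$. For fixed $\eta>0$ and $\varepsilon=(1+\eta)\omega/\log K$, this count is $o(K/\log K)$. The regret bound follows.

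**Step 4: Sample complexity.** For $\chi^2$ sets, the random output has gap at least $\varepsilon$ with probability at most $\delta+\Gamma N(\varepsilon)/K$. Take $\delta=1/8$ and $K\ge8\Gamma N(\varepsilon)$. The KL case is the same with $\varepsilon^{-5}N_{\rm KL}(\varepsilon)$ in place of $N(\varepsilon)$. ∎

### A.3 Key Lemmas

In Lemmas 2–4, $P$ and $Q$ are Markov kernels on $\mathcal S$ with $\chi^2(Q(\cdot|s)\|P(\cdot|s))\le\sigma$ for every $s$. The functions $G:\mathcal S\to[0,1]$ and $b:\mathcal S\to[0,\infty)$ satisfy

$$G\le b+\gamma QG.\tag{2}$$

The sequence $s_1,s_2,\dots$ follows $P$, and $\mathcal B=\mathbb E\sum_{t=1}^Tb(s_t)^2$. By Cauchy–Schwarz, $\sum_{t\le T}\|b(s_t)\|\le\sqrt{T\mathcal B}$, and

$$Qf\le c\sqrt{Pf^2}\qquad\text{for every } f\ge0.\tag{3}$$

**Lemma 2 (Each state is charged once).**

$$N_S(G(s_1))^{-1/2}\le e\Big(H\sqrt{T\mathcal B}+e^{-T/((S+1)H)}\Big).$$

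*Proof.* Let $\tilde\beta=(1+1/S)\beta$ and $\ell(z)=(1+\tilde\beta(z-1))_+$. On $t\ge0$, the function $\log\ell(e^t)$ is concave and vanishes at $0$, by the calculation in Lemma 10. This gives the first inequality below. The second is immediate, and the third is Bernoulli's inequality:

$$\ell(zz')\le\ell(z)\ell(z')\ \ (z,z'\ge1),\qquad \ell(z)\ge z\ \ (z\ge1),\qquad \ell(z)\le z^{\tilde\beta}\ \ (z\ge0).\tag{4}$$

*The potential.* Let $x_1<\dots<x_n$ be the positive values of $G$, so that $n\le S$, and put $x_{n+1}=1$. Define

$$v_j=\prod_{l=j}^n\ell(x_{l+1}/x_l)^{-1}.$$

Set $u(s)=v_j$ if $G(s)=x_j$, and $u(s)=0$ if $G(s)=0$. We claim that, whenever $G(s)>0$,

$$\text{(a) } u(s)\le G(s),\qquad \text{(b) } u(s)\ge e^{-1}N_S(G(s))^{-1/2},\qquad \text{(c) } \ell\Big(\frac{G(s')}{G(s)}\Big)\le\frac{u(s')}{u(s)}\ \text{ for all } s'.$$

Claim (a) follows from $\ell(z)\ge z$.

For (b), pad the product to $S$ factors with $\ell(1)=1$. Jensen's inequality gives

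$$1/v_j\le\ell(x_j^{-1/S})^S\le(1+1/S)^SN_S(x_j)^{1/2}.$$

For (c), the case $G(s')=0$ holds because $\ell(0)=0$. Otherwise write $G(s)=x_j$ and $G(s')=x_i$. If $i\ge j$, use the first inequality in (4). If $i<j$, the third gives $v_j/v_i\le(x_j/x_i)^{\tilde\beta}$, so that $v_i/v_j\ge(x_i/x_j)^{\tilde\beta}\ge\ell(x_i/x_j)$.

*The one-step inequality.* Fix $s$ with $x=G(s)>0$, and let $\theta=1-1/\tilde\beta$. By (c),

$$G(s')\le\theta x+(G(s')-\theta x)_+=\theta x+\frac x{\tilde\beta}\,\ell\Big(\frac{G(s')}x\Big)\le\theta x+\frac{x\,u(s')}{\tilde\beta\,u(s)}.$$

Insert this in (2) and apply (3):

$$(1-\gamma\theta)\,x\le b(s)+\frac{\gamma c\,x}{\tilde\beta\,u(s)}\sqrt{Pu^2(s)}.$$

Using (a) and $1-\gamma\theta\ge1/H$, we obtain

$$u\le Hb+\lambda\sqrt{Pu^2},\qquad \lambda=\frac{\gamma c}{\gamma+\tilde\beta(1-\gamma)}.\tag{5}$$

This inequality is trivial where $G=0$. By the definition of $\beta$, we have $\gamma c\le\gamma+\beta(1-\gamma)$. The denominator of $\lambda$ is at most $\tilde\beta$. Hence

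$$1-\lambda\ge\frac{(\tilde\beta-\beta)(1-\gamma)}{\tilde\beta}=\frac1{(S+1)H}.$$

*Iteration.* By (5) and Minkowski's inequality, $\|u(s_t)\|\le H\|b(s_t)\|+\lambda\|u(s_{t+1})\|$. So $u(s_1)\le H\sqrt{T\mathcal B}+\lambda^T$, and (b) finishes the proof. ∎

**Lemma 3 (A bound for any number of states).**

$$G(s_1)^{\alpha/2}\le cH\big(\sqrt{T\mathcal B}+\gamma^T\big).$$

*Proof.* Let $\kappa=\alpha/2$. Then $1\le\kappa\le cH$ and $\gamma^\kappa c\le1$. Put $F_j=(G-\gamma^j)_+$, so that $F_0=0$ and, by (2), $F_j\le b+\gamma QF_{j-1}$.

The map $x\mapsto x^\kappa$ is increasing, convex and $\kappa$-Lipschitz on $[0,1]$. Together with (3), this gives

$$F_j^\kappa\le\kappa b+\gamma^\kappa QF_{j-1}^\kappa\le\kappa b+\sqrt{PF_{j-1}^{2\kappa}}.$$

Iterating with Minkowski's inequality yields $F_T(s_1)^\kappa\le\kappa\sqrt{T\mathcal B}$. Finally, $G^\kappa\le F_T^\kappa+\kappa\gamma^T$. ∎

**Lemma 4 (A bound in terms of rank).** Suppose that $P$ has rank at most $d$, and let $m=\lceil\min\{H,1/\sigma\}\rceil$. Then

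$$G(s_1)^2\le M^{d+2}\Big(m\mathcal B+2m^2\,2^{-\lfloor T/m\rfloor}\max_sb(s)^2\Big).$$

*Proof.* **Step 1: Blocks of $m$ transitions.** Let $R=P^m$, which has rank at most $d$, and let $g=m\sum_{t=0}^{m-1}P^tb^2$. The choice of $m$ gives

$$c^{2m}\le e(1+\sigma),\qquad (1-\gamma^m)^{-1}\le1+H/m\le2+\sigma H.$$

Iterating (2) gives $G\le\sum_{t=0}^{m-1}Q^tb+\gamma^mQ^mG$. Iterating (3) gives $Q^tf\le c^t\sqrt{P^tf^2}$. Since $G\le G(s)+G\,\mathbf 1_{G>G(s)}$, we obtain

$$(1-\gamma^m)G(s)\le c^m\Big(\sqrt{g(s)}+\sqrt{R[G^2\mathbf 1_{G>G(s)}](s)}\Big).$$

Set $\eta=1/\big(4e(1+\sigma)(2+\sigma H)^2\big)$, so that $M\ge64/\eta^2$. Squaring the last inequality gives

$$2\eta\,G(s)^2\le g(s)+R[G^2\mathbf 1_{G>G(s)}](s).\tag{6}$$

**Step 2: One state for each scale.** Let $p=\sum_{j\ge0}2^{-j}R^jg$. Then $g\le p$ and $Rp\le2p$. We may assume $G(s_1)>0$. Put $y=p/G^2$ on $\{G>0\}$; all level sets of $y$ below are subsets of $\{G>0\}$.

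Let $\tau_j=\eta M^{-j}$, and suppose for a contradiction that $y(s_1)<\tau_{d+1}$. For $j=1,\dots,d+1$, let $z_j$ maximize $G$ over the nonempty set $\{y<\tau_j\}$. Define the measure

$$\mu_j(E)=\frac{R[G^2\mathbf 1_E](z_j)}{G(z_j)^2}.$$

It has three properties.

- $\mu_j(y\ge\tau_j)\ge\eta$. Indeed, every state with $G>G(z_j)$ has $y\ge\tau_j$, and $g(z_j)\le p(z_j)\le\eta G(z_j)^2$. Now use (6).
- $\mu_j(y\ge\tau_i)\le2M^{i-j}$ for $0\le i<j$. Indeed, $G^2\le p/\tau_i$ on this set, and $Rp(z_j)\le2\tau_jG(z_j)^2$.
- $\mu_j(y<\tau_j)\le1$, because $G\le G(z_j)$ on this set.

**Step 3: Linear independence.** Let $E_i=\{\tau_i\le y<\tau_{i-1}\}$. Consider the $(d+1)\times(d+1)$ matrix

$$X_{ji}=(4/\eta)^{j-i}\mu_j(E_i).$$

Each diagonal entry is at least $\eta-2/M>\eta/2$. In each row, the entries to the right of the diagonal sum to at most $\eta/4$. Those to the left sum to at most

$$2\sum_{l\ge1}\Big(\frac4{\eta M}\Big)^l\le\frac{16}{\eta M}\le\frac\eta4.$$

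So $X$ is strictly diagonally dominant and has rank $d+1$. But $X$ is obtained from $R$ by left and right matrix multiplication, so its rank is at most $d$. This is a contradiction.

Hence $G(s_1)^2\le p(s_1)/\tau_{d+1}\le M^{d+2}p(s_1)$. To finish, split the sum $p(s_1)=m\sum_{t\ge0}2^{-\lfloor t/m\rfloor}P^tb^2(s_1)$ at $t=m\lfloor T/m\rfloor$. ∎

**Lemma 5 (KL sets).** Let $\pi$ be a deterministic stationary policy, and let $P'$ be a kernel on a superset of $\mathcal S$. Suppose that $\Delta=V^\pi_{P'}(s_1)-V^\pi_{P^\star}(s_1)>0$. Let $\mathcal W$ be the expected sum of $\mathsf h(P^\star(\cdot|s_t,a_t),P'(\cdot|s_t,a_t))^2$ over $T$ steps of $\pi$ in $P^\star$. Then

$$\Delta^5/N_{\rm KL}(\Delta)\le C(1+\omega)^2H^2(\mathcal W+\gamma^T).$$

*Proof.* Write $P,P'$ for the two chains under $\pi$, and $V,V'$ for their robust values. Let $Q(\cdot|s)$ attain $\rho_{P(\cdot|s)}(V)$. Set $\zeta=\Delta^2/(4H(1+\omega))$.

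Call a transition *deficient* if $P'(s'|s)<(1-\zeta)P(s'|s)$. Let $\tau\ge1$ be the index of the first deficient transition. Such a transition has $\sqrt P-\sqrt{P'}\ge\zeta\sqrt P/2$, so

$$\Pr\nolimits_P(\tau\le T)\le4\mathcal W/\zeta^2.\tag{7}$$

Fix $s$. Consider the random map that keeps $s'$ with probability $\min\{1,P'(s'|s)/P(s'|s)\}$, and otherwise redraws it from the normalized measure $(P'-P)_+(\cdot|s)$. It sends $P(\cdot|s)$ to $P'(\cdot|s)$. By data processing, it sends $Q(\cdot|s)$ to some $Q'\in\mathcal U(P'(\cdot|s))$. Moreover, $Q'\ge(1-\zeta)Q$ on transitions that are not deficient.

Let $I$ indicate a deficient transition. Then

$$1-\rho_{P'}(V')\ge Q[(1-V')(1-I)]-\zeta,\qquad 1-\rho_P(V)\le Q[(1-V)(1-I)+I].$$

Hence $V'-V\le\gamma\zeta+\gamma Q[(V'-V)(1-I)+I]$. Iterating $T$ times gives

$$\Delta\le H\zeta+\gamma^T+q,\qquad q=\mathbb E_Q[\gamma^\tau\mathbf 1_{\tau\le T}].$$

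If $\gamma^T>H\zeta$, then $\Delta^2\le4(1+\omega)\gamma^T$ and the lemma holds. Otherwise $q\ge\Delta-2H\zeta\ge\Delta/2$, and $1/q-1/\Delta\le1/(1+\omega)$.

Take an independent clock $\Theta$ with $\Pr(\Theta\ge t)=\gamma^t$, and observe $\min\{\tau,\Theta,T\}$ transitions. Under $Q$, their expected number is at most $\mathbb E_Q\sum_{t=1}^\tau\gamma^t\le\gamma H(1-q)$. By the chain rule, the KL divergence of the observations under $Q$ from those under $P$ is at most $\omega(1-q)$.

The event $\{\tau\le\min(\Theta,T)\}$ has probability $q$ under $Q$, and some probability $p\le\Pr_P(\tau\le T)$ under $P$. Since $\mathrm{kl}(q,p)\ge q\log(q/p)-q$, we get

$$p\ge q\,e^{-1-\omega(1/q-1)}\ge\frac{\Delta}{2e^2N_{\rm KL}(\Delta)}.$$

Combining this with (7) proves the lemma. ∎

### A.4 Auxiliary Lemmas

**Lemma 6 (Optimism).** Let $p$ be a distribution on $\mathcal S$. Let $\tilde p$ be a distribution on $\mathcal S\cup\{\top\}$ with $\tilde p\le p$ on $\mathcal S$. If $V$ is largest at $\top$, then $\rho_{\tilde p}(V)\ge\rho_p(V)$ for both divergences.

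*Proof.* We may assume $\tilde p(\top)>0$. Consider the map that fixes $\mathcal S$ and replaces $\top$ by a draw from $(p-\tilde p)|_{\mathcal S}/\tilde p(\top)$. It sends $\tilde p$ to $p$, and so sends $\mathcal U(\tilde p)$ into $\mathcal U(p)$ by data processing. It does not increase the mean of $V$. ∎

**Lemma 7 (One-step error).** For $\chi^2$ sets and $V$ with values in $[0,1]$,

$$\rho_{p'}(V)-\rho_p(V)\le\sqrt5\,c\,\mathsf h(p,p').$$

*Proof.* We use the dual formula [5, 7]

$$\rho_p(V)=\max_{\eta\in[0,1]}\Big\{pW_\eta-\sqrt{\sigma\,\mathrm{Var}_p(W_\eta)}\Big\},\qquad W_\eta=\min\{V,\eta\}.$$

Fix $W=W_\eta$ and write $\mathsf h=\mathsf h(p,p')$. By Cauchy–Schwarz, $p'W-pW\le\sum(p-p')_+\le2\mathsf h$. Since $\sqrt p\le\sqrt{p'}+(\sqrt p-\sqrt{p'})_+$, the triangle inequality gives

$$\sqrt{\mathrm{Var}_p(W)}\le\Big(\sum p\,(W-p'W)^2\Big)^{1/2}\le\sqrt{\mathrm{Var}_{p'}(W)}+\mathsf h.$$

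Finally, $2+\sqrt\sigma\le\sqrt5\,c$. ∎

**Lemma 8 (Propagation of error).** Consider $\chi^2$ sets and a deterministic stationary policy. Let $P,P'$ be its chains under two nominal kernels, with robust values $V,V'$. Then $G=(V'-V)_+$ satisfies (2) with $b=\sqrt5\,c\,\mathsf h(P,P')$. Likewise, $G=(V-V')_+$ satisfies (2) with $b=\sqrt5\,c\,\mathsf h(P',P)$. In both cases the rows of $Q$ lie in the balls around $P$.

*Proof.* At each state,

$$V'-V=\gamma[\rho_{P'}(V')-\rho_P(V')]+\gamma[\rho_P(V')-\rho_P(V)].$$

Lemma 7 bounds the first bracket in either direction. The second is at most $Q(V'-V)$ if $Q$ attains $\rho_P(V)$, and at least $Q(V'-V)$ if $Q$ attains $\rho_P(V')$. ∎

### A.5 Proof of the Upper Bound in Theorem 3

**The algorithm.** Use the estimates of Algorithm 1 with $T=S$, keeping only the first $S$ transitions of each episode. In episode $k$, explore with the greedy $S$-step policy of the recursion

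$$\underline U_j(s)=\max_a\big\{w_k(s,a)+\underline P^k\underline U_{j-1}(s,a)\big\},\qquad\underline U_0=0.$$

Since $\underline P^k\le P^\star$ on the event of Lemma 1, we have $\underline U_S(s_1)\le\mathcal W_k$. Let $\pi^k$ be an optimal $H$-step robust policy for $\widetilde P^k$, and let $\Delta_k$ be its true gap. Output a uniformly random $\pi^k$.

**Step 1: Exploration.** Define $U_j$ like $\underline U_j$, with $P^\star$ in place of $\underline P^k$. We have $P^\star\le2\underline P^k+2(\sqrt{P^\star}-\sqrt{\underline P^k})^2$ entrywise, and $U_{j-1}\le S$ for $j\le S$. So

$$U_j\le\max_a\{3Sw_k+2\underline P^kU_{j-1}\}.$$

By induction, $U_j\le3S\,2^j\underline U_j$. In particular, $U_S(s_1)\le3S\,2^S\mathcal W_k$.

**Step 2: A stationary bound on the error.** Let $b(s,a)=\sqrt{5c^2w_k(s,a)}$ and $\gamma=H/(H+S)$. Let $W$ be the fixed point of

$$W(s)=\max_a\ \max_{q\in\mathcal U(P^\star(\cdot|s,a))}\{b(s,a)+\gamma\,qW\}.$$

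Let $G_t$ be the time-$t$ value of $\pi^k$ under $\widetilde P^k$ minus its value under $P^\star$. The argument of Lemma 8 gives $G_t(s)\le b(s,\pi_t^k(s))+qG_{t+1}$ for some admissible $q$, with $G_{H+1}=0$. Backward induction gives $G_t\le\gamma^{t-H}W$. By Lemma 6, $\Delta_k\le G_1(s_1)\le e^SW(s_1)$.

**Step 3: Increasing paths.** Let $P$ be the nominal chain of a stationary policy attaining $W$, and evaluate $b$ at its actions. Put $\Lambda=cH/S$. From $W\le W(s)+W\mathbf 1_{W>W(s)}$ and (3), we get

$$W(s)\le2\Lambda\,b(s)+\Lambda\sqrt{P[W^2\mathbf 1_{W>W(s)}](s)}.$$

Let $I_t$ indicate that $W(s_1)<\dots<W(s_t)$. Then

$$\|I_tW(s_t)\|\le2\Lambda\|b(s_t)\|+\Lambda\|I_{t+1}W(s_{t+1})\|.$$

There are only $S$ states, so $I_{S+1}=0$. Hence $W(s_1)\le2\Lambda^S\sqrt{5c^2S\,U_S(s_1)}$.

Combining the three steps with Lemma 1 and $2e^2\le16$ gives

$$\sum_k\Delta_k^2\le Cc^2S^4A(4\Lambda)^{2S}L^2.$$

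Take $\delta=1/8$ and apply Markov's inequality to the random output. ∎

### A.6 Proof of the Upper Bound in Theorem 4

Write $\bar N=N^{(d)}(\varepsilon)$. With $C$ a large enough constant, set

$$T=\lceil CH\log(cH\bar N)\rceil,\qquad \tau=\frac1{40c^4H^2T^2A\bar N},\qquad \xi=\frac{\tau}{\sqrt{5(d+1)}},$$

$$\iota=\log(2|\mathcal P|/\delta),\qquad n=\lceil3\iota/\xi\rceil.$$

**The algorithm.** In round $j$, let $\mathcal P_j$ contain the kernels whose log-likelihood on the recorded data is within $\iota$ of the maximum. Choose $\pi^j$ to maximize $\max_{P\in\mathcal P_j}V_P^\pi(s_1)$. If the values $V_P^{\pi^j}(s_1)$, for $P\in\mathcal P_j$, have range below $\varepsilon$, return $\pi^j$.

Otherwise run $n$ episodes. In each, draw $t$ uniformly from $\{1,\dots,T\}$, follow $\pi^j$ up to $s_t$, take a uniform action, and record only that transition. Let $\nu_j$ be the law of the recorded state-action pair.

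**Step 1: Likelihood bounds.** Let $f_P(s,a)=\sum_{s'}\big(\sqrt{P(s'|s,a)}-\sqrt{P^\star(s'|s,a)}\big)^2$. Let $Z_P$ be the running likelihood ratio of $P$ to $P^\star$. Both $Z_P$ and $\sqrt{Z_P}\exp\big(\frac12\sum\mathbb E_\nu f_P\big)$ are nonnegative supermartingales, where the sum runs over the recorded samples and $\nu$ is the law used for each.

By Ville's inequality, with probability at least $1-\delta$ all of them stay below $e^\iota$. On this event $P^\star\in\mathcal P_j$ for every $j$, so a returned policy has gap below $\varepsilon$. Also, each $P\in\mathcal P_j$ has $Z_P\ge e^{-\iota}$, and therefore

$$\sum_{i<j}\mathbb E_{\nu_i}f_P\le3\iota/n\le\xi.\tag{8}$$

**Step 2: Each round finds an error.** Suppose that round $j$ does not return. Then some $P^j\in\mathcal P_j$ misjudges the value of $\pi^j$ by at least $\varepsilon/2$. Lemma 8 supplies $G$ and $b$ satisfying (2) for the true chain, with

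$$G(s_1)\ge\varepsilon/2,\qquad b^2\le5c^2,\qquad\mathcal B\le5c^2TA\,\mathbb E_{\nu_j}f_{P^j}.$$

The true chain has rank at most $d$. Apply Lemma 3 or Lemma 4, according to which term attains $\bar N$. By the choice of $T$, the remainder term is at most half of the left side. Using $m\le2H$, either lemma gives $\mathcal B\ge1/(8c^2H^2T\bar N)$. Thus

$$\mathbb E_{\nu_j}f_{P^j}\ge\tau.\tag{9}$$

**Step 3: Counting rounds.** The rows of $P^\star$ and the point mass at $s_1$ span a space of dimension $d'\le d+1$. Choose a basis of maximal volume among them. By Cramer's rule, each of these distributions has coordinates in $[-1,1]^{d'}$. The state marginal of $\nu_i$ is a mixture of them, so it has coordinates $x_i\in[-1,1]^{d'}$.

Let $v_j\in[0,2]^{d'}$ list the means of $f_{P^j}$ under the basis distributions with a uniform action. Then $\langle x_i,v_j\rangle=\mathbb E_{\nu_i}f_{P^j}\ge0$.

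Put $\Sigma_j=\xi^2I+\sum_{i<j}x_ix_i^{\mathsf T}$. By (8), $v_j^{\mathsf T}\Sigma_jv_j\le(4d'+1)\xi^2\le\tau^2$. By (9) and Cauchy–Schwarz, $x_j^{\mathsf T}\Sigma_j^{-1}x_j\ge1$, so $\det\Sigma_{j+1}\ge2\det\Sigma_j$.

After $J$ such rounds, bounding the determinant by the trace gives $2^J\le(1+J/\xi^2)^{d'}$. Hence $J=O(d\log(d/\xi))$, and the $nJ$ episodes satisfy the stated bound. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Construction of a Collection of Hard RMDPs

Take states $x_1=s_1,x_2,\dots,x_m$ and two absorbing states, $\mathsf{safe}$ and $\mathsf{fail}$. Any further states are unreachable. The reward is $0$ at $\mathsf{fail}$ and $1$ elsewhere.

At $x_j$, under every action, the process stays with probability $p_0$, *advances* with probability $p_1$, and otherwise moves to $\mathsf{safe}$. For $j<m$, an advance leads to $x_{j+1}$. In the instance $\mathcal M_a$, an advance from $x_m$ leads to $\mathsf{safe}$ under action $a$, and to $\mathsf{fail}$ under every other action. The adversary cannot leave the support, so the optimal value is $1$.

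Given $q\in(0,1]$, we choose $p_0,p_1$ so that the *tilted* law, which advances with probability $q$ and otherwise stays, is admissible. Let $\varpi=p_1/(1-p_0)$ be the nominal probability of passing a state.

- For $\chi^2$ sets, take $p_0=\frac{1-q}c$ and $p_1=\frac{q^2}{c(c-1+q)}$. The tilted law has divergence $c(1-q)+c(c-1+q)-1=\sigma$, and $\varpi=\big(1+\frac{c-1}q\big)^{-2}$.
- For KL sets, take $p_0=1-q$ and $p_1=qe^{-\sigma/q}$. The tilted law has divergence $\sigma$, and $\varpi=e^{-\sigma/q}$.

In both cases $\varpi\le1$, so $p_0+p_1\le1$.

**Lemma 9.** Suppose that an agent outputs a distribution $\hat\mu$ over actions after $K<A\varpi^{-m}/4$ episodes. Then $\frac1A\sum_a\mathbb E_{\mathcal M_a}\hat\mu(a)<3/4$.

*Proof.* Let $\mathcal M_0$ be the instance in which every advance from $x_m$ leads to $\mathsf{fail}$. Couple the runs in $\mathcal M_0$ and $\mathcal M_a$. They agree unless the run in $\mathcal M_0$ advances from $x_m$ under action $a$. Call this event $F_a$.

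An episode of any length contains at most one advance from $x_m$, and contains one with probability at most $\varpi^m$. So $\sum_a\Pr(F_a)\le K\varpi^m$. The average in the lemma is therefore at most $(1+K\varpi^m)/A<3/4$. ∎

### B.2 Proof of Theorem 2

For an integer $m\ge1$ with $\varepsilon\le\gamma^m$, set

$$q=\frac{1-\gamma}{\gamma(\varepsilon^{-1/m}-1)}\in(0,1].$$

Under the tilted law, the index $\tau$ of the final advance satisfies

$$\mathbb E\gamma^\tau=\Big(\frac{\gamma q}{1-\gamma(1-q)}\Big)^m=\varepsilon.$$

So a stationary policy $\pi$ has gap at least $\varepsilon\,(1-\pi(a|x_m))$ in $\mathcal M_a$.

Let $K<A\varpi^{-m}/4$ and draw $a$ uniformly. By Lemma 9, a deterministic output has gap at least $\varepsilon$ with probability above $1/4$. Likewise, each $\pi^k$ has expected gap at least $\varepsilon/4$. It remains to evaluate $\varpi^{-m}$.

**KL sets.** Take $m=1$. Then $\varpi^{-1}=e^{\sigma/q}=N_{\rm KL}(\varepsilon)$. A generative query produces an advance with probability at most $p_1\le\varpi$, so the proof of Lemma 9 also applies to queries.

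**$\chi^2$ sets with $\gamma c\ge1$.** Here $(c-1)/q=\beta(\varepsilon^{-1/m}-1)$, so $\varpi^{-m}=N_m(\varepsilon)$. Let $m_\varepsilon=\log\varepsilon/\log\gamma$, and take $m=\min\{S-2,\lfloor m_\varepsilon\rfloor\}\ge1$. This is within $2$ of $\min\{S,m_\varepsilon\}$. By Lemma 10, $N_m(\varepsilon)\ge N(\varepsilon)/\beta^4$.

**$\chi^2$ sets with $\gamma c<1$.** Now $N(\varepsilon)=\varepsilon^{-2}$, $\beta=1$ and $\sigma<3$. We use a standard bandit instance instead [21]. From $s_1$, the process moves to $\mathsf{fail}$ with probability $p=1/4-2\varepsilon$ under action $a$, and $p=1/4$ under the other actions. Otherwise it moves to $\mathsf{safe}$.

The worst-case failure probability is $p+\sqrt{\sigma p(1-p)}$, so a wrong action has gap at least $2\gamma\varepsilon\ge\varepsilon$. Also $\mathrm{kl}(1/4,1/4-2\varepsilon)\le37\varepsilon^2$. Compare with the instance in which $p=1/4$ for all actions. Pinsker's and Jensen's inequalities give

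$$\frac1A\sum_a\mathbb E_a\hat\mu(a)\le\frac1A+\sqrt{\frac{37\varepsilon^2K}{2A}}<\frac34\qquad\text{for } K<\frac A{300\varepsilon^2}.$$

The conclusions follow as before.

For the $\chi^2$ regret bound at a given $K$, take $\varepsilon=\min\{1/16,\Psi(301\beta^4K/A)\}$. ∎

### B.3 Proof of the Lower Bound in Theorem 3

Use the $\chi^2$ chain with $m=S-2$. Let $n=\lfloor H/2\rfloor$ and $q=(em/n)(4\varepsilon)^{1/m}$. Since $\varepsilon\le e^{-S}$, we have $q\le m/n<1$. Under the tilted law, the index $\tau$ of the final advance does not depend on the actions, and

$$\Pr(\tau\le n)\ge\binom nmq^m(1-q)^{n-m}\ge\Big(\frac{nq}{em}\Big)^m=4\varepsilon.$$

Given the output policy, let $\hat\mu$ be the law of its action at time $\tau$, conditioned on $\tau\le n$. Failing at such a time forfeits at least half of the maximum return. So if $\hat\mu(a)\le1/2$, the gap in $\mathcal M_a$ is at least $\varepsilon$.

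A successful output therefore identifies $a$ as the only action with $\hat\mu(a)>1/2$. Applying Lemma 9 to this guess gives

$$K_H^\star(\varepsilon)\ge\frac A4\Big(\frac{c-1}q\Big)^{2m}=\frac A{64\varepsilon^2}\Big(\frac{(c-1)n}{em}\Big)^{2m}.$$

Finally, use $n\ge H/3$ and $m\le S$. ∎

### B.4 Proof of the Lower Bound in Theorem 4

With $S=d$, the $A$ instances used for Theorem 2 have rank at most $d$. For $\varepsilon\le2^{-d}\le\gamma^d$, Lemma 10 gives $N(\varepsilon)=N_d(\varepsilon)$. Since $\varepsilon^{-1/d}-1\ge\varepsilon^{-1/d}/2$, this is at least $(\beta/2)^{2d}\varepsilon^{-2}$. ∎

## Appendix C. Technical Lemma

**Lemma 10.** Let $\varepsilon\in(0,1)$ and $m_\varepsilon=\log\varepsilon/\log\gamma$.

1. For $0<m\le m'$, we have $N_m(\varepsilon)\le N_{m'}(\varepsilon)\le\beta^{2(m'-m)}N_m(\varepsilon)$.
2. $N(\varepsilon)=N_{\min\{S,m_\varepsilon\}}(\varepsilon)\le\beta^{2S}\varepsilon^{-2}$.
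3. The function $\varepsilon^2N(\varepsilon)$ is nonincreasing, and so $\sqrt x\,\Psi(x)$ is nondecreasing.

*Proof.* For $t\ge0$, write

$$\log\big(1+\beta(e^t-1)\big)=t+\phi(t),\qquad\phi(t)=\log\big(\beta-(\beta-1)e^{-t}\big).$$

For any $\beta\ge1$, the function $\phi$ is concave and nondecreasing, with $\phi(0)=0$ and $\phi\le\log\beta$. With $z=\log(1/\varepsilon)$,

$$\log\big(\varepsilon^2N_m(\varepsilon)\big)=2m\,\phi(z/m).$$

This is nondecreasing in $z$. By concavity it is also nondecreasing in $m$. Moreover, $m'\phi(z/m')\le m\phi(z/m)+(m'-m)\log\beta$. Together with $\alpha\ge2$, these facts prove parts 1 and 3.

At $m=m_\varepsilon$ we have $\varepsilon^{-1/m}=1/\gamma$ and $1+\beta(1/\gamma-1)=\max\{1/\gamma,c\}$. Hence $N_{m_\varepsilon}(\varepsilon)=\varepsilon^{-\alpha}$. Part 2 now follows from part 1 and $\phi\le\log\beta$. ∎
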